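# Asymptotically Minimax Density Estimation from Replicates with Normal Errors of Unknown, Unequal Variances

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate a density from a bounded number, at least two, of measurements on each unit. The errors are normal and independent of the measured variable. Their variances are unknown and bounded above, but otherwise arbitrary. We construct a weighted deconvolution estimator and bound its mean integrated squared error in terms of an explicit effective sample size. A fully data-driven version satisfies a Pinsker-type bound on every Sobolev class of smoothness greater than 1/2. When the variances are drawn independently from a common distribution, this bound is the exact asymptotic minimax risk, even if that distribution is known. If the distribution function of the standard deviations is of order $x^\alpha$ at zero, the rate is polynomial, and it equals the known-variance rate exactly when the common number of replicates exceeds $\alpha+1$. For two replicates, variances uniform on $(0,2)$ and a square-integrable second derivative, the rate is $n^{-1/2}$, compared with $(\log n)^{-2}$ for the estimator of McIntyre and Stefanski.

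**Keywords** Adaptation · Bessel function · Deconvolution · Measurement error · Pinsker bound

## 1 Introduction

Let $X_1,\dots,X_n$ be independent with unknown density $f$, and suppose that $X_r$ is seen only through
$$W_{r,j}=X_r+\sigma_rZ_{r,j},\qquad j=1,\dots,m_r,\quad 2\le m_r\le M. \tag{1}$$
The $Z_{r,j}$ are standard normal, $\sigma_r$ has an unknown distribution $G_r$ on $(0,\bar\sigma]$, and all the $X_r,\sigma_r,Z_{r,j}$ are independent. Point masses $G_r$ give an arbitrary bounded sequence of fixed variances. The $m_r$ and $G_r$ may change with $n$, while $M$ and $\bar\sigma$ do not.

McIntyre and Stefanski (2011) extended the deconvoluting kernel estimator of Stefanski and Carroll (1990) to this model and derived its asymptotic mean integrated squared error (MISE). That MISE is governed by the largest variances. For uniformly distributed variances they report the rate $(\log n)^{-2}$. They also propose weights, but analyze them only for known variances.

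The other closely related work is Delaigle and Meister (2008), who found optimal rates when every error distribution is known. For unknown distributions they suggested an unweighted ratio estimator based on replicates, and noted that it is consistent but need not retain those rates. Nghiem and Potgieter (2018) use estimated weights in a phase function method. Staudenmayer et al. (2008) and Sarkar et al. (2014) model the variance as a function of $X_r$. Ho (2025) studies empirical Bayes estimation of unit-level parameters when the unknown variances are bounded away from zero. To our knowledge, the optimal MISE in (1) has not been determined for general variance distributions, even in order of magnitude.

We identify an effective sample size $N(t)$ at each frequency $t$, and attain it with weights learned from the sample variances. The resulting MISE bound has a variance term no larger than that of McIntyre and Stefanski (Theorem 3.1.4). With data-driven smoothing, the maximum risk over any Sobolev class of smoothness $\beta>1/2$ is asymptotically at most the Pinsker risk associated with $N$ (Theorem 4.1). Both results hold for all $G_r$. If units with equal $m_r$ share a variance distribution, no estimator has a smaller constant, even one that knows these distributions (Theorem 3.2.1).

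Our method needs the independence of $\sigma_r$ and $X_r$, whereas the conditional unbiasedness of the McIntyre–Stefanski estimator does not. Our results are asymptotic, and we make no claim about small samples.

Section 2 defines the estimator. Section 3 gives the upper and lower bounds, Sect. 4 treats the choice of smoothing, and Sect. 5 evaluates the risk in special cases.

### 1.1 Background

Put $\tau_r^2=\sigma_r^2/m_r$. For fixed variances, bandwidth $\lambda$, and a kernel $Q$ with variance $\mu_Q$ and characteristic function $\Phi_Q$, Theorem 3.1.1 of McIntyre and Stefanski (2011) gives
$$\mathrm{MISE}\sim\frac1{2\pi}\int\Phi_Q^2(\lambda t)\,\frac1{n^2}\sum_rH(m_r,2t^2\tau_r^2)\,dt+\frac{\lambda^4}4\mu_Q^2\int(f'')^2. \tag{2}$$
Here $H(2,z)=(e^z+1)/2$, and $H(m,z)={}_1F_1(m/2-1;m-2;z)$ for $m\ge3$.

Besides Bernstein's inequality, our proofs use two published results.

**Theorem 1.1.1** (van Trees; see Gill and Levit 1995) *Let a regular model have Fisher information $\mathcal I(\theta)$, and let $\theta$ have a smooth, compactly supported prior density with information matrix $\mathcal I_0$. Every estimator of $z^T\theta$ has Bayes mean squared error at least $z^T\{E\mathcal I(\theta)+\mathcal I_0\}^{-1}z$.*

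**Theorem 1.1.2** (Klein and Rio 2005, Theorem 1.1) *Let $\xi$ be a sum of independent centered elements of a separable real Hilbert space, each of norm at most $b$. Put $v=\sup_{\|z\|=1}E\langle\xi,z\rangle^2$. For $x>0$,*
$$P(\|\xi\|\ge E\|\xi\|+x)\le\exp\{-x^2/(2v+4bE\|\xi\|+3bx)\}.$$

## 2 The deconvolution estimator

### 2.1 Heteroscedastic measurement errors

Let $\phi$ be the characteristic function of $f$, and let $\overline W_r$ be the mean of the $r$th unit. Put
$$d_r=m_r-1,\qquad Y_r=m_r^{-1}\sum_j(W_{r,j}-\overline W_r)^2,\qquad\Phi_r(t)=e^{-t^2\tau_r^2/2}.$$
Given $\sigma_r$, the variable $Y_r\sim\tau_r^2\chi^2_{d_r}$ has density $p_{d_r}(y\mid\tau_r)$, where
$$p_d(y\mid\tau)=\{2^{d/2}\Gamma(d/2)\}^{-1}\tau^{-d}y^{d/2-1}e^{-y/(2\tau^2)}.$$
Let $\mathcal G$ be the σ-field generated by all the $(\sigma_r,Y_r)$. Given $\mathcal G$, the $\overline W_r$ are independent with characteristic functions $\Phi_r\phi$.

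For each $d$ occurring among the $d_r$, define
$$b_d(y)=\sum_{r:d_r=d}E\,p_d(y\mid\tau_r),\qquad a_d(y,t)=\sum_{r:d_r=d}E\{\Phi_r(t)p_d(y\mid\tau_r)\}.$$
The *effective sample size* is
$$N(t)=\sum_d\int_0^\infty\frac{a_d(y,t)^2}{b_d(y)}\,dy. \tag{3}$$
It is positive and nonincreasing in $|t|$, and $N(0)=n$.

A weighted sum $\sum_rg(Y_r)e^{\mathrm it\overline W_r}$ has mean $\phi(t)\sum_rE\{\Phi_r(t)g(Y_r)\}$. The second factor can be estimated without bias for any bounded $g$. With $J_1$ the Bessel function, let $\kappa_t(x)=|t|J_1(|t|\sqrt x)/(2\sqrt x)$ and
$$(\mathcal H_{d,t}g)(y)=g(y)-\int_0^y(z/y)^{d/2-1}\kappa_t(y-z)g(z)\,dz.$$
This is a transmutation operator of the classical Bessel type.

**Lemma 2.1.1** *For bounded $g$, $E\{(\mathcal H_{d_r,t}g)(Y_r)\mid\sigma_r\}=\Phi_r(t)E\{g(Y_r)\mid\sigma_r\}$.*

*Proof* Termwise integration of
$$\kappa_t(x)=\sum_{j\ge0}\frac{(-1)^j(t^2/4)^{j+1}x^j}{j!\,(j+1)!}$$
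gives $\int_0^\infty e^{-sx}\kappa_t(x)dx=1-e^{-t^2/(4s)}$. By the convolution theorem, the Laplace transform of $y^{d/2-1}\mathcal H_{d,t}g$ is $e^{-t^2/(4s)}$ times that of $y^{d/2-1}g$. Take $s=1/(2\tau_r^2)$. □

We use step functions as weights. For $n\ge16$ put
$$\epsilon=1/\log\log n,\qquad\Delta(t)=(\log n+t^2)/\epsilon,\qquad\Theta(t)=\Delta(t)/\epsilon^2.$$
Let $y_j=n^{-2}(1+\epsilon)^j$, stopping at the first value $\bar y\ge1/\epsilon$. A *cell* $I$ consists of a value of $d$ and one of the intervals $(0,y_0]$, $(y_{j-1},y_j]$. There are $K=O(\epsilon^{-1}\log n)$ cells.

Let $1_I(r)$ indicate that $(d_r,Y_r)\in I$. Let $h_I(r)$ be $\mathcal H_{d,t}$ applied to the indicator of the interval and evaluated at $Y_r$ if $d_r=d$, and zero otherwise. Set
$$A_I=\sum_rh_I(r),\qquad B_I=\sum_r1_I(r),$$
$$\widehat N(t)=\max_{g\in[0,1]^K}\sum_I\{2g_IA_I-g_I^2(B_I+1)\}. \tag{4}$$
The maximizer $\widehat g_I$ is $A_I/(B_I+1)$ truncated to $[0,1]$.

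Call $t$ *retained* if $\widehat N(t)\ge\Theta(t)$, and in that case put
$$w_r(t)=\frac{\sum_I\widehat g_I1_I(r)}{\sum_I\widehat g_IA_I},\qquad u(t)=\frac1{\widehat N(t)}.$$
Otherwise put $w_r(t)=u(t)=0$. For a real, even filter $k$, our estimator is
$$\widehat f_k(x)=\frac1{2\pi}\int e^{-\mathrm itx}k(t)\widehat\phi(t)\,dt,\qquad\widehat\phi(t)=\sum_rw_r(t)e^{\mathrm it\overline W_r}. \tag{5}$$
It is real-valued because the weights are even in $t$.

### 2.2 Connection to earlier estimators

For every $t$,
$$\frac{n^2}{\sum_rEH(m_r,2t^2\tau_r^2)}\le\frac1n\Big(\sum_rE\Phi_r\Big)^2\le N(t)\le\sum_rE\Phi_r^2. \tag{6}$$
The last two inequalities follow from Cauchy–Schwarz. For the first, $H(m,\cdot)$ is the moment generating function of a Bernoulli or beta variable with mean 1/2. Hence $H(m_r,2t^2\tau_r^2)\ge\Phi_r^{-2}$, and Jensen's inequality applies.

The first member of (6) is the effective sample size in (2). The second corresponds to equal weights, as in the ratio estimator of Delaigle and Meister (2008). The last corresponds to their known-variance estimator.

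The $\widehat g_I$ estimate $a_d/b_d$, the regression of $\Phi_r$ on $Y_r$. Learning weights from the ensemble of nuisance parameters is in the spirit of Lindsay (1985).

## 3 Mean integrated squared error

Fix $\beta>1/2$ and $L>0$. Let $\mathcal F=\mathcal F(\beta,L)$ be the class of densities with
$$\|f\|_\beta^2:=\frac1{2\pi}\int|t|^{2\beta}|\phi(t)|^2dt\le L.$$
Throughout, $n$ is large. The constants $c,C$ and all $o(\cdot)$ terms are uniform in $f\in\mathcal F$, the $m_r$ and the $G_r$.

Put $t_0=\sqrt{\log n}/(2\bar\sigma)$. Since $\tau_r^2\le\bar\sigma^2/2$, (6) gives
$$N(t)\ge\sqrt n\qquad(|t|\le2t_0). \tag{7}$$

### 3.1 Nonrandom smoothing

Let $\widetilde A_I=\sum_r\Phi_r1_I(r)$, $a_I=E\widetilde A_I=EA_I$ and $b_I=EB_I$. We first show that the cells lose little information and that the $h_I$ are not too variable.

**Lemma 3.1.1** *Put $N^\circ=\sum_Ia_I^2/b_I$. For every $t$:*

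*(a) $(1-C\epsilon)N-2|t|\le N^\circ\le N$.*

*(b) $\sum_Ib_I^{-1}\sum_rEh_I(r)^2\le C\Delta$.*

*(c) $|\sum_Ig_Ih_I(r)|\le C\Delta$ for all $g\in[0,1]^K$.*

*Proof* The form of $p_d$ gives
$$b_d(y)/b_d(z)\le(y/z)^{d/2-1}e^{-(y-z)/(2\bar\sigma^2)}\qquad(y>z). \tag{8}$$

(a) The upper bound is Cauchy–Schwarz. For the lower bound fix $d$ and let $g=a_d/b_d\in[0,1]$. The derivative of $g$ is minus the posterior covariance, given $y$, of $e^{-t^2\tau^2/2}$ and $1/(2\tau^2)$. Both decrease in $\tau$, so $g$ is nonincreasing.

Put $g_\epsilon(y)=g((1+\epsilon)y)$. On every cell but the first, $a_I/b_I\ge g_\epsilon(y)$ for $y\in I$, so $a_I^2/b_I\ge\int_Ig_\epsilon^2b_d$. On the first cell,
$$a_I^2/b_I\ge b_I-2(b_I-a_I)\ge\int_Ig_\epsilon^2b_d-2(b_I-a_I).$$
We have $1-\Phi_r\le|t|\tau_r$ and $P(Y_r\le y_0\mid\tau_r)\le1/(n\tau_r)$. Thus the differences $b_I-a_I$ for the first cells sum over $d$ to at most $|t|$.

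By Markov's inequality, $(0,\bar y]$ carries a fraction at least $1-C\epsilon$ of the mass of $b_d$. Monotonicity of $g_\epsilon$, a change of variables and (8) give
$$\int_0^{\bar y}g_\epsilon^2b_d\ge(1-C\epsilon)\int_0^\infty g_\epsilon^2b_d\ge(1-C\epsilon)(1+\epsilon)^{-d/2}\int_0^\infty g^2b_d.$$
Summing over $d$ proves (a).

(b) Write $\mathcal H_{d,t}1_I=1_I-v_I$. By Cauchy–Schwarz,
$$v_I(y)^2\le b_I\int_{I\cap(0,y)}(z/y)^{d-2}\kappa_t(y-z)^2\,b_d(z)^{-1}dz.$$
For $y>z$,
$$(z/y)^{d/2-1}e^{-(y-z)/(2\bar\sigma^2)}\le\{1+\sqrt{(y-z)/z}\}e^{-(y-z)/(2\bar\sigma^2)}\le1+\bar\sigma/\sqrt z.$$
Also $\int_0^\infty\kappa_t^2=t^2/4$, because $\int_0^\infty J_1(x)^2x^{-1}dx=1/2$. Using (8) and summing over the cells with a given $d$,
$$\sum_Ib_I^{-1}\int v_I^2b_d\le\frac{t^2}4\int_0^{\bar y}(1+\bar\sigma/\sqrt z)\,dz\le Ct^2/\epsilon.$$
The indicators contribute $K\le C\Delta$ in all, which proves (b).

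(c) Since $|J_1|\le1$, the quantity at $Y_r=y$ is at most
$$1+\frac{|t|\sqrt y}2\int_0^{\min(y,\bar y)}\frac{dz}{\sqrt{z(y-z)}}\le1+\frac\pi2|t|\sqrt{\bar y}\le C\Delta.\qquad\square$$

For a vector indexed by cells, write $|x|_B^2=\sum_Ix_I^2/(B_I+1)$.

**Lemma 3.1.2** *For every $t$:*

*(a) $E|A-\widetilde A|_B^2\le C\Delta$.*

*(b) $E|\widetilde A|_B^4\le C(N+K)^2$.*

*(c) If $N\ge\Theta$, then $P\{\widehat N<(1-C\epsilon)N\}\le e^{-cN/\Theta}$.*

*Proof* (a) Fix $I$. The variables $\zeta_r=h_I(r)-\Phi_r1_I(r)$ are independent, and centered by Lemma 2.1.1. Put $v=\sum_rE\zeta_r^2$.

For $0\le x\le1$, write $(1-x)^{B_I}=\prod_r\{1-x1_I(r)\}$. With at most two factors omitted, this product has expectation at most $e^{2-xb_I}$. Expanding the square therefore gives
$$E\Big\{\Big(\sum_r\zeta_r\Big)^2(1-x)^{B_I}\Big\}\le e^{2-xb_I}\Big\{v+x^2\Big(\sum_r|E\zeta_r1_I(r)|\Big)^2\Big\}\le e^{2-xb_I}v(1+xb_I).$$
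Integrating over $x$ yields $E\{(A_I-\widetilde A_I)^2/(B_I+1)\}\le2e^2v/b_I$. Now use $v\le2\sum_rEh_I(r)^2+2b_I$ and Lemma 3.1.1(b).

(b) As a sum of independent $[0,1]$ variables, $\widetilde A_I$ satisfies $E\widetilde A_I^4\le C(a_I^4+a_I)$. On $\{B_I\ge b_I/2\}$, the ratio $\widetilde A_I^2/(B_I+1)$ is at most $2\widetilde A_I^2/(b_I+2)$. On the complement, which has probability at most $e^{-b_I/8}$, it is at most $b_I$. Its $L^2$ norm is thus at most $C(a_I^2/b_I+1)$. Sum over $I$ by Minkowski's inequality.

(c) Take $g_I=a_I/b_I$ in (4). Then $\widehat N\ge\sum_r\zeta'_r-K$, where
$$\zeta'_r=\sum_I\{2g_Ih_I(r)-g_I^21_I(r)\}.$$
These variables are independent, are bounded by $C\Delta$, and have total mean $N^\circ$. Since $\{\sum_Ig_Ih_I(r)\}^2\le N^\circ\sum_Ih_I(r)^2/b_I$, their total variance is at most $C\Delta N$. Bernstein's inequality gives
$$P\Big(\sum_r\zeta'_r<N^\circ-\epsilon N\Big)\le e^{-c\epsilon^2N/\Delta}=e^{-cN/\Theta}.$$
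Finally, apply Lemma 3.1.1(a) and $K+2|t|\le C\Delta\le C\epsilon^2N$. □

Given $\mathcal G$, the mean of $\widehat\phi$ is $\rho\phi$, where $\rho=\sum_rw_r\Phi_r$. At a retained frequency put $D=\sum_I\widehat g_IA_I$ and $F=\sum_I\widehat g_I^2(B_I+1)$. Then $\widehat N=2D-F\le\min(2D,D^2/F)$. With Cauchy–Schwarz this gives
$$\sum_rw_r^2\le u\le\frac1\Theta,\qquad0\le w_r\le2u,\qquad\rho^2\le u|\widetilde A|_B^2,\qquad(1-\rho)^2\le u|A-\widetilde A|_B^2. \tag{9}$$
All but the last inequality also hold at frequencies that are not retained. Let $\delta=(1-\rho)\phi$ at retained frequencies, and $\delta=0$ elsewhere.

**Lemma 3.1.3** *Fix $c_0>0$. Suppose $T\ge t_0$ and $N(T)\ge c_0T^{2\beta+1}$. Then $Eu(t)^2\le\{1+o(1)\}N(t)^{-2}$ uniformly for $|t|\le T$, and*
$$E\int_{|t|\le T}(1-\rho)^2|\phi|^2+E\int|\delta|^2=o(T^{-2\beta}).$$

*Proof* For $|t|\le T$, the ratio $x=N(t)/\Theta(t)$ is at least $c\epsilon^3T^{2\beta-1}$, which tends to infinity. Off the exceptional event of Lemma 3.1.2(c), $t$ is therefore retained and $u\le\{(1-C\epsilon)N\}^{-1}$. Hence $N^2Eu^2\le1+C\epsilon+x^2e^{-cx}$, which proves the first claim.

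Use the last bound in (9) off that event, and the third bound on it. By Lemma 3.1.2 and Cauchy–Schwarz,
$$E(1-\rho)^2\le C\Delta/N+C(1+x)e^{-cx/2}\le C\Theta/N.$$
We integrate against $|\phi|^2$ over three ranges.

- For $|t|\le t_0$, a weighted geometric mean of (7) and $N\ge c_0T^{2\beta+1}$ gives $N\ge cn^{1/(4\beta+2)}T^{2\beta}$. The contribution is at most $C\epsilon^{-3}(\log n)^{3/2}n^{-1/(4\beta+2)}T^{-2\beta}$.
- For $t_0<|t|\le T$, we have $\Theta\le C\epsilon^{-3}t^2$. The contribution is at most $C\epsilon^{-3}T^{-2\beta-1}\max(1,T^{2-2\beta})$.
- For $|t|>T$, (9) and Lemma 3.1.2(a) give $E|\delta|^2\le C\epsilon^2|\phi|^2$. The contribution is at most $C\epsilon^2T^{-2\beta}$.

Each is $o(T^{-2\beta})$, because $\beta>1/2$ and $T\ge t_0$. □

**Theorem 3.1.4** *Assume model (1) and $\beta>1/2$, and fix $c_0>0$. Let $k$ be nonrandom and even, with $|k|\le1$, and let it vanish outside $[-T,T]$, where $N(T)\ge c_0T^{2\beta+1}$. Uniformly over $f\in\mathcal F$,*
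$$\mathrm{MISE}(\widehat f_k)\le\frac{1+o(1)}{2\pi}\int\Big\{\frac{k^2}N+(1-k)^2|\phi|^2\Big\}dt+o(T^{-2\beta}).$$

*Proof* By (7), we may replace $T$ by $\max(T,t_0)$. Parseval's identity, conditioning on $\mathcal G$ and (9) give
$$2\pi\,\mathrm{MISE}\le\int k^2Eu+E\int\{(1-k)+k(1-\rho)\}^2|\phi|^2.$$
Apply Minkowski's inequality to the second term and Lemma 3.1.3 to both. □

For a direct comparison with (2), take $\beta=2$ and $k(t)=\Phi_Q(\lambda t)$. Here $Q$ is a symmetric density with finite variance, and $\Phi_Q$ is supported on $[-1,1]$. Since $|1-\Phi_Q(t)|\le\mu_Qt^2/2$, for fixed $f$ and $N(1/\lambda)\ge c_0\lambda^{-5}$ we obtain
$$\mathrm{MISE}(\widehat f_k)\le\{1+o(1)\}\Big\{\frac1{2\pi}\int\frac{\Phi_Q^2(\lambda t)}{N(t)}dt+\frac{\lambda^4}4\mu_Q^2\int(f'')^2\Big\}.$$
The bias term is that of (2). By (6), the variance term is no larger at any frequency.

### 3.2 A lower bound for all estimators

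Let $k_T(t)=(1-|t/T|^\beta)_+$ be the filter of Pinsker (1980), and define
$$\mathcal R_n=\min_{T>0}\Big\{\frac1{2\pi}\int\frac{k_T^2}N\,dt+LT^{-2\beta}\Big\}. \tag{10}$$
The expression is convex in $T^{-\beta}$. Differentiation shows that the minimizer $T_*$ satisfies
$$\frac1\pi\int_0^{T_*}\frac{t^\beta(T_*^\beta-t^\beta)}{N(t)}dt=L,\qquad\mathcal R_n=\frac1\pi\int_0^{T_*}\frac{k_{T_*}}N\,dt\ge LT_*^{-2\beta}. \tag{11}$$
The first equation, (7), $N\le n$ and the monotonicity of $N$ imply, for fixed $0<\eta<1$,
$$2t_0<T_*\le Cn^{1/(2\beta+1)},\qquad N((1-\eta)T_*)\ge c_\eta T_*^{2\beta+1}. \tag{12}$$

**Theorem 3.2.1** *Assume model (1) and $\beta>1/2$, and suppose $G_r=G_{r'}$ whenever $m_r=m_{r'}$. Let $\Sigma_n$ be any event determined by $(\sigma_1,\dots,\sigma_n)$ with $P(\Sigma_n)\to1$. Then*
$$\inf_{\widetilde f}\sup_{f\in\mathcal F}E\{\|\widetilde f-f\|_2^2\,1_{\Sigma_n}\}\ge\{1-o(1)\}\mathcal R_n,$$
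*where $\widetilde f$ may depend on $\beta$, $L$ and the $G_r$.*

The use of Theorem 1.1.1 for Pinsker bounds follows Belitser and Levit (1995). The step specific to our model is Step 3.

*Proof* Fix a small $\eta>0$, and put $q=1+\eta$ and $T=T_*$. Constants in $O(\eta)$ do not depend on $\eta$; other constants may.

*Step 1: frequency bands.* Let $S(t)=\{(T/t)^\beta-1\}/N(t)$ on $(0,T]$. By (11),
$$\int_0^Tt^{2\beta}S=\pi L,\qquad\int_0^T\frac S{1+SN}=\pi\mathcal R_n.$$
The last integrand is $k_T/N$. As $1/N$ is nondecreasing, $(0,\eta T]$ contributes a fraction $O(\eta)$ of that integral.

Put $T_j=Tq^{-j}$ and $\mathcal J_j=(T_j,T_{j-1}]$, for $j\ge1$ up to the first index with $T_j\le\eta T$. Let $S_j$ be the average of $S$ on $\mathcal J_j$, and let $N_j=N(T_{j-1})$. Monotonicity and Jensen's inequality give
$$\sum_j|\mathcal J_j|S_jT_j^{2\beta}\le\pi L,\qquad\sum_j\frac{|\mathcal J_j|S_j}{1+S_jN_j}\ge\{1-O(\eta)\}\pi\mathcal R_n. \tag{13}$$
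In particular, $S_j\le CT^{-2\beta-1}$.

*Step 2: a prior.* Let $\varphi_s$ be the $N(0,s^2)$ density. Choose $s$ so large that $\|\varphi_s\|_\beta\le\eta\sqrt L$ and $\gamma:=s^2/(s^2+\bar\sigma^2)\ge1/q$. Then choose $\ell$ so large that
$$f_0=\ell^{-1}\int_0^\ell\varphi_s(\cdot-x_0)\,dx_0$$
satisfies $\int f_0^2\ge(1-\eta)/\ell$. Neither choice depends on $n$. We have $f_0\le1/\ell$ and $\|f_0\|_\beta\le\eta\sqrt L$. Moreover, $\int f_0v=\ell^{-1}\int_0^\ell v$ for bounded $\ell$-periodic $v$.

Let $e_\nu$ range over $\sqrt2\cos\omega x$ and $\sqrt2\sin\omega x$, with $\omega=\omega_\nu\in(2\pi/\ell)\mathbb N$ lying in one of the bands $q^2\mathcal J_j$. Band $j$ contributes $\{1+o(1)\}q^2\ell|\mathcal J_j|/\pi$ functions. Put
$$v_\theta=\sum_\nu\theta_\nu e_\nu,\qquad f_\theta=f_0(1+v_\theta).$$
In band $j$ let $\theta_\nu=(1-3\eta)q^{-1-3\beta}S_j^{1/2}\zeta_\nu$. The $\zeta_\nu$ are independent, with a common smooth, compactly supported density having second moment at most 1 and Fisher information at most $q$. A smoothly truncated normal density provides one. Then $\sum_\nu|\theta_\nu|\le CT^{1/2-\beta}\to0$, so $f_\theta$ is a density and $f_\theta\ge f_0/q$.

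For $|\omega|\ge1$,
$$\big||t+\omega|^\beta-|\omega|^\beta\big|\le C|\omega|^{\beta-1}(1+|t|)^{\beta+1},$$
and the Fourier transform of $f_0$ has Gaussian decay. The triangle inequality in the Fourier domain therefore gives
$$\|f_0v_\theta\|_\beta\le\Big\|f_0\sum_\nu\theta_\nu\omega_\nu^\beta e_\nu\Big\|_2+CT^{\beta-1}\sum_\nu|\theta_\nu|\le\Big(\ell^{-1}\sum_\nu\theta_\nu^2\omega_\nu^{2\beta}\Big)^{1/2}+CT^{-1/2}.$$
In band $j$, $\omega_\nu\le q^3T_j$. By (13), the quantity under the square root has mean at most $(1-3\eta)^2L+o(1)$. Its variance is $O(1/T)$. Hence $P(f_\theta\in\mathcal F)\to1$.

*Step 3: the information.* Define the measure
$$\mu_{d,y}(d\tau)=\sum_{r:d_r=d}p_d(y\mid\tau)P(\tau_r\in d\tau).$$
The pairs $(\overline W_r,Y_r)$ are sufficient, and are identically distributed for equal $d_r$. For a real vector $z$, therefore,
$$z^T\mathcal I(\theta)z=\sum_d\iint\frac{\{\int(f_0v_z)*\varphi_\tau(w)\,\mu_{d,y}(d\tau)\}^2}{\int f_\theta*\varphi_\tau(w)\,\mu_{d,y}(d\tau)}\,dw\,dy. \tag{14}$$
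Fix $d$ and $y$. Write $v_z(x)=\sum_\omega c_\omega e^{\mathrm i\omega x}$, put $\gamma_\tau=s^2/(s^2+\tau^2)$, and let
$$\Gamma_\omega(x)=\int\varphi_{\sqrt{s^2+\tau^2}}(x)\exp\{\gamma_\tau(\mathrm i\omega x-\omega^2\tau^2/2)\}\,\mu_{d,y}(d\tau).$$
The integrand is the convolution of $\varphi_se^{\mathrm i\omega\cdot}$ with $\varphi_\tau$. Thus the expression in braces in (14) equals
$$\ell^{-1}\int_0^\ell\sum_\omega c_\omega e^{\mathrm i\omega x_0}\Gamma_\omega(w-x_0)\,dx_0.$$
The denominator is at least $(q\ell)^{-1}\int_0^\ell\Gamma_0(w-x_0)dx_0$.

Apply Cauchy–Schwarz in $x_0$, substitute $x=w-x_0$, and use the orthogonality of the $e^{\mathrm i\omega x_0}$ on $[0,\ell]$. The integral over $w$ in (14) is then at most
$$q\sum_\omega|c_\omega|^2\int|\Gamma_\omega|^2/\Gamma_0\,dx.$$
With $\bar s^2=s^2+\bar\sigma^2$, we have
$$\Gamma_0\ge\gamma^{1/2}\varphi_s\,b_d(y),\qquad|\Gamma_\omega|\le\gamma^{-1/2}\varphi_{\bar s}\,a_d(y,\sqrt\gamma\,\omega),\qquad\int\frac{\varphi_{\bar s}^2}{\varphi_s}=\frac{\gamma}{\sqrt{2\gamma-1}}.$$
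Consequently (14) is at most $\{1+O(\eta)\}\sum_\nu z_\nu^2N(\sqrt\gamma\,\omega_\nu)$. In band $j$ we have $\sqrt\gamma\,\omega_\nu\ge T_{j-1}$, and hence $N(\sqrt\gamma\,\omega_\nu)\le N_j$.

*Step 4: the risk.* Apply Theorem 1.1.1 to $v_\theta(x)$ for each $x$. The squares of each cosine–sine pair sum to 2. Multiplying by $f_0(x)^2$, integrating and using (13), we find that every estimator has Bayes risk at least
$$\{1-O(\eta)-o(1)\}\Big(\int f_0^2\Big)\sum_j\frac{\ell|\mathcal J_j|}\pi\frac{S_j}{1+S_jN_j}\ge\{1-O(\eta)-o(1)\}\mathcal R_n.$$
All the $f_\theta$ lie in an $L^2$ ball about $f_0$ of squared radius $CT^{-2\beta}\le C\mathcal R_n$. Projecting an estimator onto this ball does not increase its loss, and bounds that loss by $C\mathcal R_n$. Removing the events $\{f_\theta\notin\mathcal F\}$ and $\Sigma_n^c$ therefore costs $o(\mathcal R_n)$. Let $\eta\to0$. □

The theorem also bears on fixed variances. Given any bounded list of variances, resample it with replacement within groups of equal $m_r$. This leaves $N$ unchanged. So even an estimator that knows the list cannot improve on $\mathcal R_n$ uniformly over the typical resampled sequences. We do not claim a lower bound at a single labelled sequence, since an estimator could have that sequence built in.

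## 4 A blockwise method for choosing the smoothing

The filter $k_{T_*}$ depends on $\beta$, $L$ and the variances. We replace it by a penalized blockwise Stein rule, a device used by Cavalier and Tsybakov (2002) for inverse problems and by Rigollet (2006) for densities.

Put $s_j=(\log n)^{1/4}(1+\epsilon)^j$. Let $\mathcal B_0=[-s_0,s_0]$, and let $\mathcal B_j=\{s_{j-1}<|t|\le s_j\}$ for $j\ge1$ with $s_j\le n$. With $\|\cdot\|_j$ the norm of $L^2(\mathcal B_j)$, define
$$V_j=\int_{\mathcal B_j}\sum_rw_r^2,\qquad U_j=|\mathcal B_j|^{1/2}\|u\|_j,\qquad V_j^+=V_j+\epsilon U_j.$$
Let $\widehat k$ equal 1 on $\mathcal B_0$ and $(1-V_j^+/\|\widehat\phi\|_j^2)_+$ on $\mathcal B_j$. Set it to zero beyond the last block, and on any block with $j\ge1$ and $\|\widehat\phi\|_j=0$. The estimator $\widehat f=\widehat f_{\widehat k}$ depends on the data alone.

**Theorem 4.1** *Assume model (1). For every $\beta>1/2$ and $L>0$,*
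$$\sup_{f\in\mathcal F(\beta,L)}\mathrm{MISE}(\widehat f)\le\{1+o(1)\}\mathcal R_n,$$
*uniformly in the $m_r\le M$ and the distributions $G_r$ on $(0,\bar\sigma]$, point masses included. If $G_r=G_{r'}$ whenever $m_r=m_{r'}$, then*
$$\sup_{f\in\mathcal F}\mathrm{MISE}(\widehat f)\sim\inf_{\widetilde f}\sup_{f\in\mathcal F}\mathrm{MISE}(\widetilde f)\sim\mathcal R_n.$$

*Proof* The second claim follows from the first and Theorem 3.2.1. For the first, fix $0<\eta<1/4$ and let $T$ be the largest $s_j\le(1-\eta)T_*$. By (12), Lemma 3.1.3 applies to $T$.

*Step 1: a comparison filter.* Let $k^\circ$ equal 1 on $\mathcal B_0$, $k_T(s_j)$ on $\mathcal B_j$, and zero elsewhere. Then $k^\circ\le k_{T_*}$ off $\mathcal B_0$, and $1-k^\circ(t)\le\{(1+\epsilon)|t|/T\}^\beta$. Also $\int_{\mathcal B_0}1/N\le2s_0/N(T)=o(T^{-2\beta})$. Theorem 3.1.4 gives
$$\mathrm{MISE}(\widehat f_{k^\circ})\le\{1+o(1)\}(1-\eta)^{-2\beta}\mathcal R_n.$$
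It suffices to show that replacing $k^\circ$ by $\widehat k$ adds at most $o(T^{-2\beta})$.

*Step 2: concentration on a block.* Condition on $\mathcal G$, fix $j\ge1$, and drop the subscript $j$. Inner products are real. By (9), $V\le\int_{\mathcal B}u\le U\le1$. If $U=0$, then $\widehat\phi=0$ almost everywhere on the block and the filter has no effect, so assume $U>0$.

Put $\psi=\rho\phi$ and $\xi=\widehat\phi-\psi$. Let $\Lambda=|\langle\xi,\psi\rangle|/\|\psi\|$, with $\Lambda=0$ if $\psi=0$. The function $\xi$ is a sum of independent centered terms. By (9) and $\Theta(s_{j-1})\ge|\mathcal B|^2$, each term has norm at most $4\|u\|\le4U^{1/2}/|\mathcal B|$. Moreover,
$$V-\int_{\mathcal B}u|\phi|^2\le E\|\xi\|^2\le V. \tag{15}$$
For $\|z\|=1$, Cauchy–Schwarz gives
$$E\langle\xi,z\rangle^2\le\iint\sqrt{u(t)u(t')}\,|\phi(t-t')|\,|z(t)z(t')|\,dt\,dt'\le\|u\|\,\|\phi\|_{L^2(\mathbb R)}\le CU|\mathcal B|^{-1/2}.$$

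Let $\Xi=U^{-1/2}\max(\|\xi\|-V^{1/2},\Lambda)$. Theorem 1.1.2 and Bernstein's inequality yield
$$P(\Xi>x)\le3\exp\{-c|\mathcal B|^{1/2}x^2/(1+x)\}.$$
The variable $\Psi=(\|\xi\|^2-V^++\Lambda^2/\epsilon)_+$ vanishes when $\Xi\le\epsilon^2$, and never exceeds $2\epsilon^{-1}(1+\Xi)^2U$. Also $\epsilon^4|\mathcal B|^{1/2}/s_j^{1/3}\to\infty$ uniformly in $j$. Integrating the tail bound, and using the variance bound for $\Lambda$, we obtain
$$E\Psi\le U\exp(-s_j^{1/3}),\qquad E\Lambda^2\le\epsilon^2U. \tag{16}$$

*Step 3: comparing losses.* For $k\in[0,1]$ put $\mathcal L(k)=\|k\widehat\phi-\phi\|^2$. Since $\widehat\phi$ vanishes at frequencies that are not retained,
$$\langle\widehat\phi,\phi\rangle=\|\widehat\phi\|^2-\langle\widehat\phi,\xi\rangle+\langle\widehat\phi,\delta\rangle.$$
The value $\widehat k$ minimizes the quadratic $k^2\|\widehat\phi\|^2-2k(\|\widehat\phi\|^2-V^+)$ on $[0,1]$. Hence
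$$\mathcal L(\widehat k)-\mathcal L(k)\le-(\widehat k-k)^2\|\widehat\phi\|^2+2(\widehat k-k)\{\|\xi\|^2-V^++\langle\xi,\psi\rangle-\langle\widehat\phi,\delta\rangle\}. \tag{17}$$

If $s_j\le T$, take $k=k^\circ$ and use $|\langle\xi,\psi\rangle|\le\Lambda(\|\widehat\phi\|+\|\xi\|)$. The right side of (17) is at most
$$(\Lambda+\|\delta\|)^2+2\Lambda\|\xi\|+2\big|\|\xi\|^2-V^+\big|.$$
We have $|\|\xi\|^2-V^+|\le V^+-\|\xi\|^2+2\Psi$. By (15) and (16), the conditional mean of the last display is at most
$$C\epsilon U+2\int_{\mathcal B}u|\phi|^2+2\|\delta\|^2.$$
By Lemma 3.1.3, the expectations of these bounds sum to at most
$$C(\epsilon T+1)/N(T)+o(T^{-2\beta})=o(T^{-2\beta}).$$

If $s_j>T$, then $k^\circ=0$. Since $\Lambda\|\psi\|\le\Lambda^2/\epsilon+\epsilon\|\psi\|^2/4$, the right side of (17) at $k=0$ is at most $\|\delta\|^2+2\Psi+\epsilon\|\psi\|^2$. As $|\psi|\le|\phi|+|\delta|$, the expectations sum to at most
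$$CE\int|\delta|^2+2\sum_{s_j>T}\exp(-s_j^{1/3})+C\epsilon T^{-2\beta}.$$
The middle term is at most $C\epsilon^{-1}T^{-2\beta-1}$, so the total is again $o(T^{-2\beta})$. Let $\eta\to0$. □

## 5 Special cases

We now evaluate the minimax risk. The design in part (c), with uniform variances, is the heteroscedastic design simulated by McIntyre and Stefanski (2011).

**Corollary 5.1** *Let $\beta>1/2$ and $m_r=m$, and let the $\sigma_r$ have a common distribution $G$ on $(0,\bar\sigma]$ that does not depend on $n$. Put $d=m-1$.*

*(a) If the support of $G$ has left endpoint $\sigma_->0$, then*
$$\mathcal R_n\sim L\Big(\frac{\sigma_-^2}{m\log n}\Big)^\beta.$$

*(b) If $G(0,x]\asymp x^\alpha$ as $x\to0$ for some $\alpha>0$, then*
$$\mathcal R_n\asymp\begin{cases}n^{-2\beta/(2\beta+1+\alpha)},&\alpha<d,\\ (n/\log n)^{-2\beta/(2\beta+1+\alpha)},&\alpha=d,\\ n^{-2\beta/(2\beta+1+2\alpha-d)},&\alpha>d.\end{cases}$$

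*(c) If $m=2$, $\beta=2$ and $\sigma_r^2$ is uniform on $(0,2)$, then*
$$\mathcal R_n\sim\Big(\frac{L}{6\pi\sqrt{\pi/2}\;n}\Big)^{1/2}.$$

*Proof* (a) Put $\tau_-^2=\sigma_-^2/m$. By (6), for $0<\eta<1$,
$$c_\eta ne^{-(1+\eta)t^2\tau_-^2}\le N(t)\le ne^{-t^2\tau_-^2}.$$
For the upper bound take $T^2=(1-\eta)\tau_-^{-2}\log n$ in (10). For the lower bound, (12) gives $(1-\eta)^2T_*^2\tau_-^2\le\log n$, and $\mathcal R_n\ge LT_*^{-2\beta}$. Let $\eta\to0$.

(b) By (10), it suffices to show that as $t\to\infty$, $N(t)/n$ has order $t^{-\alpha}$, $t^{-\alpha}/\log t$ and $t^{d-2\alpha}$ in the three cases. Cauchy–Schwarz on $0<y\le t^{-2}$ gives
$$\frac{N(t)}n\ge\frac{c\,P(\tau\le1/t)^2}{E\min\{1,(t\tau)^{-d}\}}.$$
The denominator has order $t^{-\alpha}$, $t^{-d}\log t$ and $t^{-d}$ respectively, which proves the lower bounds. For $\alpha<d$, the upper bound follows from (6).

Now let $\alpha\ge d$. We have $P(Y>1/t\mid\tau)\le Ce^{-1/(4t\tau^2)}$ and $a_d\le b_d$. Since $t^2\tau^2/2+1/(4t\tau^2)\ge\sqrt{t/2}$, the range $y>1/t$ contributes at most $Cne^{-\sqrt{t/2}}$ to (3).

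For $y\le1/t$,
$$b_d(y)\ge cny^{d/2-1}E(\tau^{-d};\ \tau\ge t^{-1/2}).$$
The expectation is at least $c\log t$ if $\alpha=d$, and at least $c$ if $\alpha>d$. Finally, Minkowski's inequality gives
$$\Big(\int a_d^2\,y^{1-d/2}dy\Big)^{1/2}\le CnE(\tau^{-d/2}e^{-t^2\tau^2/2})\le Cnt^{d/2-\alpha}.$$
These estimates give the remaining upper bounds.

(c) Here $\tau^2$ is uniform on $(0,1)$, so $b_1(y)\sim n\sqrt{2/\pi}\,y^{-1/2}$ as $y\to0$. The identity
$$\int_0^\infty(2\pi v)^{-1/2}e^{-t^2v/2-y/(2v)}dv=t^{-1}e^{-t\sqrt y}$$
gives $a_1(y,t)=ny^{-1/2}\{t^{-1}e^{-t\sqrt y}+O(e^{-t^2/2})\}$. As in (b), the range $y>1/t$ is negligible. Hence $N(t)\sim c_1nt^{-3}$ with $c_1=\sqrt{\pi/2}$. By (11), $T_*^8\sim24\pi c_1nL$ and $\mathcal R_n\sim T_*^4/(12\pi c_1n)$. □

In (a), the constant depends on the smallest variance, whereas (2) is governed by the largest. In (b), the last member of (6) has order $nt^{-\alpha}$, which gives the known-variance rate $n^{-2\beta/(2\beta+1+\alpha)}$. That rate is attainable with unknown variances exactly when $m>\alpha+1$.

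For the design in (c), inserting each member of (6) into (10) gives the following orders.

| Effective sample size | Order of the risk |
|---|---|
| McIntyre–Stefanski estimator | $(\log n)^{-2}$ |
| Equal weights | $n^{-4/9}$ |
| $N$ (minimax, attained by $\widehat f$) | $n^{-1/2}$ |
| Known variances | $n^{-4/7}$ |

With the same variance distribution and smoothness, three replicates give $(n/\log n)^{-4/7}$, and four give $n^{-4/7}$.
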